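# Sharp Decoupling for Maxima of Sparse Bilinear Forms, with Application to Permutation Tests of a Cross-Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the maximum of a family of sparse bilinear forms in two dependent Gaussian blocks with the same maximum after the blocks are made independent. Suppose the two variables in each form have correlation at most $\rho$ in absolute value. The optimal leading constant in the upper comparison is then $\sqrt{1+\rho}$, whatever the other correlations are. For $\rho=0$ the optimal constants in the two directions are $1$ and $\sqrt{2/3}$. It follows that the permutation threshold for a $p\times q$ cross-covariance matrix strongly controls the family-wise error rate after a correction, although subset pivotality fails. The correction is $o(\sqrt{\log pq})$ whenever $1\ll\log pq\ll n$. Without it, the error rate can tend to one. The main tool is a Sudakov–Fernique inequality whose hypothesis may be violated by the square of an antisymmetric form.

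**Keywords:** Decoupling; family-wise error rate; Gaussian comparison; Hanson–Wright inequality; missing data; permutation test.

## 1 Introduction

Let $(Z_{1t},Z_{2t})$, $t\in T$, be finitely many pairs of random vectors in $\mathbb R^n$, such as pairs of columns from two data matrices on the same subjects. Consider the bilinear forms $S_t=Z_{1t}^\top A_tZ_{2t}$, with missing indicators or multiplicative errors absorbed into $A_t$. Park, Wang and Lim (2022) proved a Hanson–Wright inequality for one such form, extending Rudelson and Vershynin (2013) and Zhou (2019). Their purpose was a threshold controlling the family-wise error rate (FWER) for a cross-covariance matrix. Later refinements (He et al., 2024; Dai et al., 2025) also treat one form at a time.

The quantity that determines the threshold is
$$M=\max_{t\in T}|S_t-\mathbb ES_t|.$$
A union bound gives the order $\sqrt{\log|T|}$, however strongly the forms are correlated. In practice one often permutes the rows of one block instead (Westfall and Young, 1993). This keeps the dependence within each block and removes the dependence between them. It therefore imitates
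$$M^*=\max_{t\in T}|Z_{1t}^\top A_tZ_{2t}^*|,$$
where $(Z^*_{2t})_{t\in T}$ is an independent copy of the second block.

The usual justification is subset pivotality: the joint law of the null statistics should not depend on the false hypotheses. This fails for cross-covariances. For centered Gaussian variables,
$$\operatorname{Cov}(X_kY_\ell,\;X_{k'}Y_{\ell'})=\sigma^{XX}_{kk'}\sigma^{YY}_{\ell\ell'}+\sigma^{XY}_{k\ell'}\sigma^{XY}_{k'\ell}.$$
Permutation erases the second term, which can be negative even if $\sigma^{XY}_{k\ell}=\sigma^{XY}_{k'\ell'}=0$. The null statistics can thus be less correlated than their permuted versions, and Slepian's inequality does not apply. Classical decoupling loses a factor of two.

We show that for null pairs nothing is lost to leading order, and we find the optimal constant for correlated pairs as well. Table 1 places the result.

| Method | Leading term in the bound on $\mathbb EM$ |
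|---|---|
| Hanson–Wright and a union bound (Park et al., 2022) | $C\sqrt{\log\lvert T\rvert}$ |
| Gaussian decoupling (Arcones and Giné, 1993) | $2\,\mathbb EM^*$ |
| Theorem 1 | $\sqrt{1+\rho}\;\mathbb EM^*$, optimal |

*Table 1. Bounds for the maximum of standardized bilinear forms.*

Pollard and van der Laan (2004) observed that a permutation distribution can have the wrong covariance. Meinshausen et al. (2011) studied the optimality of the permutation threshold in settings with subset pivotality. For correlations, the established remedy is to replace permutation by a bootstrap (Romano and Wolf, 2005; Achard et al., 2020). The multiplier bootstrap needs no Gaussian assumption and is asymptotically exact when $\log^5(pqn)=o(n)$ (Chernozhukov et al., 2022). We know of no earlier leading-order guarantee for the permutation threshold under an arbitrary joint covariance.

Section 2 states the decoupling theorem. Section 3 applies it to testing and shows that the correction is needed. Section 4 discusses its limits. Proofs are in the Appendix.

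## 2 Main result

We write $\|\cdot\|_2$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The diagonal matrix with diagonal $x$ is $D(x)$, and $*$ is the entrywise product. The letter $C$ denotes numerical constants, and $C_\eta$ depends only on $\eta$.

**Assumption 1.** The $n$ rows of the array $(Z_{1t},Z_{2t})_{t\in T}$ are independent copies of a centered Gaussian vector with unit variances. The correlation $\rho_t$ between corresponding entries of $Z_{1t}$ and $Z_{2t}$ satisfies $|\rho_t|\le\rho\le1$. The covariance matrix is otherwise arbitrary and may be singular.

**Assumption 2.** The matrices $A_t$ are non-random and, for all $s,t\in T$,
$$\|A_t\|_F=1,\qquad \|A_t\|_2\le\kappa,\qquad \operatorname{tr}(A_sA_t^\top)\ge0,\qquad \operatorname{tr}(A_sA_t)\ge0 .$$

The trace conditions hold if all $A_t$ are positive semidefinite. They also hold if all $A_t$ have non-negative entries. This includes the sparse forms $A_t\propto D(\gamma_{1t})AD(\gamma_{2t})$ with non-negative $A,\gamma_{1t},\gamma_{2t}$.

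**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $L=\log(3|T|)$. For every $\eta\in(0,1]$,*
$$\mathbb EM\le(1+\eta)\sqrt{1+\rho}\;\mathbb EM^*+C\eta^{-1/2}(1+\kappa L).\tag{1}$$
*If $\rho=0$, then also*
$$\mathbb EM\ge\sqrt{2/3}\;\mathbb EM^*-\eta\sqrt L-C_\eta(1+\kappa L).\tag{2}$$
*For any $\rho$ and every $x\ge1$,*
$${\rm P}\Big[|M-\mathbb EM|>C\{\sqrt x+\kappa(L+x)\}\Big]\le e^{-x}.\tag{3}$$

For sample covariances, $\kappa=(n-1)^{-1/2}$. When $\rho=0$ and $\kappa L\le1$, optimizing $\eta$ gives the dimension-free bound
$$\mathbb EM\le\mathbb EM^*+C(1+\mathbb EM^*)^{1/3}.\tag{4}$$

Both leading constants are optimal. Take $A_t=I/\sqrt n$ and $0<y\le1/2$. In each row, let the $t$-th pair be
$$\sqrt{1-y}\,\xi+\sqrt y\,\xi_t,\qquad \sqrt{1-y}\,\zeta+\sqrt y\,\xi_t .$$
Here all variables are standard normal and independent, except that $\operatorname{Cor}(\xi,\zeta)=(\rho-y)/(1-y)$. As $n\to\infty$, both families of forms become equicorrelated Gaussian vectors. Letting $|T|\to\infty$ afterwards gives
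$$(\mathbb EM/\mathbb EM^*)^2\to1+\frac{2\rho-y}{2-y}.$$
The limit tends to $1+\rho$ as $y\to0$. It equals $2/3$ when $\rho=0$ and $y=1/2$.

Inequality (1) combines three lemmas, of which the first is the new ingredient. For a centered Gaussian vector $G$, write $d_G^2(s,t)=\mathbb E(G_s-G_t)^2$.

**Lemma 1.** *Let $G,H$ be centered Gaussian vectors indexed by $T$, with variances at most $3$. Let $z_t$ be unit vectors and $J$ an antisymmetric matrix with $\|J\|_2\le1$. Suppose that*
$$d_H^2(s,t)\le d_G^2(s,t)+2(z_s^\top Jz_t)^2\qquad\text{for all }s,t.$$
*Then, for an independent standard Gaussian vector $g$ and every $\varepsilon\in(0,1]$,*
$$\mathbb E\max_tH_t\le\mathbb E\max_t(G_t+\varepsilon g^\top z_t)+5/\varepsilon .$$

The second lemma bounds the cost of the added linear term.

**Lemma 2.** *Let $u_t,v_t$ be unit vectors and $z_t=(u_t,v_t)/\sqrt2$. Let $G$ be a centered Gaussian vector with $d_G^2(s,t)\ge2-2|u_s^\top u_t|\,|v_s^\top v_t|$. Then, with $g$ and $\varepsilon$ as above,*
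$$\mathbb E\max_t(G_t+\varepsilon g^\top z_t)\le(1+C\varepsilon^2)\,\mathbb E\max_tG_t+2\varepsilon .$$

The third passes between quadratic forms and Gaussian vectors.

**Lemma 3.** *Let $Q_t=g^\top B_tg-\operatorname{tr}B_t$, where $B_t$ is symmetric, $\|B_t\|_F\le1$ and $\|B_t\|_2\le\kappa$. Let $H$ be centered Gaussian with the same covariance as $Q$, and let $L\ge\max(1,\log|T|)$. For $\eta\in(0,1]$,*
$$\mathbb E\max_tQ_t\le(1+\eta)\,\mathbb E\max_tH_t+C\eta^{-1/2}\kappa L,$$
*and the same holds with $Q$ and $H$ exchanged. Moreover, $\max_tQ_t$ satisfies (3) in place of $M$.*

Lemma 1 was suggested by the asymptotic symmetry of overlap matrices in perturbed vector spin glasses (Panchenko, 2018). Our proof is direct and quantitative, and does not use that theory. Lemma 2 uses a tensorization argument of J. Liu, presented by van Handel (2025). Lemma 3 follows the interpolation method of Chatterjee (2005) and Nourdin et al. (2014). Inequality (2) rests on Talagrand's positivity principle in the form of Panchenko (2007).

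## 3 Application to testing the cross-covariance matrix

Let $\sigma_{k\ell}=\operatorname{Cov}(X_k,Y_\ell)$ for $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. We test $\mathcal H_{k\ell}:\sigma_{k\ell}=0$ for $(k,\ell)$ in a given family $T$. The family may contain all $pq$ pairs or only some, such as each gene paired with its protein. As before, $L=\log(3|T|)$.

### 3.1 Complete data case

**Assumption 3.** The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a Gaussian vector with unit variances. Its mean and correlation matrix are arbitrary.

Let $s_{k\ell}$ be the sample covariance. Let $s^\pi_{k\ell}$ be the same statistic after the rows of $Y$ are permuted by $\pi$. Draw $K\ge1/\alpha$ independent uniform permutations $\pi_1,\dots,\pi_K$. The permutation threshold $\hat\tau$ is the $\lceil(1-\alpha)(K+1)\rceil$-th smallest of the $K$ values
$$\max_{(k,\ell)\in T}\sqrt{n-1}\,|s^{\pi_j}_{k\ell}|.$$
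Let $\tau$ be the expectation of this maximum when the two blocks are independent. For $\eta,\delta\in(0,1]$, put
$$x=\log\frac{e(K+1)}{\delta},\qquad \Delta(N)=C\eta^{-1/2}\Big(\sqrt x+\frac{L+x}{\sqrt N}\Big).$$

**Theorem 2.** *Let Assumption 3 hold and let $C$ be sufficiently large. For every $\rho\in[0,1]$,*
$${\rm P}\Big[\max_{(k,\ell)\in T:\,|\sigma_{k\ell}|\le\rho}\sqrt{n-1}\,|s_{k\ell}-\sigma_{k\ell}|>(1+\eta)\sqrt{1+\rho}\;\hat\tau+\Delta(n-1)\Big]\le\delta.\tag{5}$$
*With probability at least $1-\delta$, each of $\hat\tau$ and $\tau$ is at most $(1+\eta)$ times the other plus $\Delta(n-1)$. For $\rho=0$, inequality (5) also holds with sample correlations in place of sample covariances, and the variances may then be unknown.*

Taking $\rho=0$ and $\delta=\alpha$ shows that the threshold $(1+\eta)\hat\tau+\Delta(n-1)$ controls the FWER at level $\alpha$. This holds for every configuration of true and false hypotheses. The proof uses only the permutation maximum over the true hypotheses, so the corresponding step-down procedure is covered too.

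For fixed $K$ and $\delta$, and $\eta$ tending slowly to zero, the correction is $o(\sqrt L)$ whenever $1\ll L\ll n$. It is $o(\tau)$ whenever $1+L/\sqrt n=o(\tau)$. In the latter case the constant $C$ need not be known: multiplying $\hat\tau$ by any fixed factor above one makes the FWER tend to zero.

Some correction is necessary even for $p=q=2$. For independent standard normal $\xi_1,\xi_2$, take
$$X=\Big(\xi_1,\frac{\xi_1+\xi_2}{\sqrt2}\Big),\qquad Y=\Big(\xi_2,\frac{\xi_2-\xi_1}{\sqrt2}\Big).$$
As $n,K\to\infty$, the step-down test first rejects the two off-diagonal hypotheses. It then compares two asymptotically independent null statistics with a threshold calibrated for correlation $1/2$. Its limiting FWER therefore exceeds $\alpha$. In high dimensions the failure can be complete.

**Theorem 3.** *Fix $\alpha$ and $K$, and let $n^{2/3}\ll L_n\ll n$. There are distributions satisfying Assumption 3, with $p=q$ and $\log p\sim L_n$, for which every hypothesis in $T=\{(k,k):k\le p\}$ is true and*
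$${\rm P}\Big[\max_k\sqrt{n-1}\,|s_{kk}|>\hat\tau+\frac{L_n^{3/2}}{4n}\Big]\to1 .$$

In this example the FWER tends to one even if an arbitrary constant is added to $\hat\tau$.

### 3.2 Missing data case

Let $\gamma^X$ and $\gamma^Y$ be the matrices of observation indicators, independent of the data. Compute $s_{k\ell}$ from the $n_{k\ell}$ rows in which both variables are observed. If $o$ is the indicator vector of these rows, then $\sqrt{n_{k\ell}-1}\,s_{k\ell}$ is a bilinear form with
$$A_{k\ell}=\frac{D(o)-oo^\top/n_{k\ell}}{\sqrt{n_{k\ell}-1}}.\tag{6}$$
This matrix is positive semidefinite and annihilates the unknown means.

Theorem 1 therefore applies conditionally under any dependence among the indicators. The resulting FWER threshold depends only on the indicators and the two within-block correlation matrices. When the two blocks go missing independently, permutation again supplies it.

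**Assumption 4.** The data, $\gamma^X$ and $\gamma^Y$ are mutually independent, and the rows of $\gamma^Y$ are exchangeable. Dependence within each row of indicators is arbitrary.

Permute the rows of $Y$ together with their indicators, and standardize each statistic by its own number of complete pairs. Let $N+1$ be the smallest such number in the original and the $K$ permuted data sets. Set $\Delta(N)=\infty$ if $N<1$.

**Theorem 4.** *Under Assumptions 3 and 4, inequality (5) holds with $\sqrt{n_{k\ell}-1}$ and $\Delta(N)$ in place of $\sqrt{n-1}$ and $\Delta(n-1)$, and with $\alpha+\delta$ on the right. So does its version for sample correlations.*

### 3.3 Measurement error case

Suppose the means are zero, and $\gamma^X,\gamma^Y$ contain non-negative multiplicative errors independent of the data. Let $w=\gamma^X_{\cdot k}*\gamma^Y_{\cdot\ell}$ and $A_{k\ell}=D(w)/\|w\|_2$. Assumption 2 holds with $\kappa=\max_{k,\ell}\|w\|_\infty/\|w\|_2$. Thus Theorem 1 applies conditionally, with no boundedness condition on the errors.

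For example, take half-normal errors with independent rows and arbitrary dependence within rows. Both errors in a pair exceed their first quartile with probability at least $1/2$. When $L=o(n)$, Hoeffding's inequality and a union bound then give $\kappa\le C(L+\log n)/\sqrt n$ with probability tending to one.

## 4 Discussion

For Gaussian data, dependence between two blocks cannot raise the maximum of the null statistics to leading order. It can lower that maximum by a factor no smaller than $\sqrt{2/3}$, up to the error in (2).

Joint normality cannot be replaced by marginal sub-Gaussianity. Let $Y,\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables. Put $X_k=\xi_k$ if $|Y|>r$, and $X_k=\xi$ otherwise. Each $X_k$ is standard normal and independent of $Y$. Yet $\mathbb EM/\mathbb EM^*$ tends to $\mathbb E(Y^2\mid |Y|>r)^{1/2}>r$ as $n\to\infty$ and then $p\to\infty$.

We have not determined the optimal remainder in (4), which may be bounded by a numerical constant. It also remains open whether the uncorrected test has limiting FWER at most $C\alpha$ as $n\to\infty$, uniformly in $p$ and $q$.

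# Appendix

## A Proof of Theorem 1

For $h\in\mathbb R^T$ and $\beta>0$, let $F(h)=\beta^{-1}\log\sum_te^{\beta h_t}$. Then $0\le F(h)-\max_th_t\le\beta^{-1}\log|T|$. Put $p_t=\partial_tF$ and $\langle\phi\rangle=\sum_{s,t}p_sp_t\,\phi(s,t)$. For a symmetric matrix $V$,
$$\sum_{s,t}V_{st}\,\partial_{st}F=\frac\beta2\,\langle V_{ss}+V_{tt}-2V_{st}\rangle.\tag{7}$$
The two ends of every interpolation below are taken to be independent.

### A.1 Proof of Lemma 1

Let $\lambda=1/\varepsilon$, $\beta\ge\lambda$ and $\omega(s,t)=z_s^\top Jz_t$.

**Step 1. Integration by parts.** Fix $h$ and put $f(g)=F\big((h_t+\varepsilon g^\top z_t)_t\big)$. Let $\bar z$ and $\Gamma$ be the mean and covariance of $z_t$ under the weights $p_t$. Then
$$\nabla f=\varepsilon\bar z,\qquad \mathsf H:=\nabla^2f=\beta\varepsilon^2\Gamma,$$
and all derivatives of $f$ are bounded.

Consider the vector field $\psi=J\nabla f$, whose Jacobian is $J\mathsf H$. Antisymmetry gives $\psi^\top\nabla f=0$ and $\operatorname{div}\psi=0$. Consequently,
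$$\operatorname{div}(J\mathsf H\psi)=\sum_{i,j}\partial_i(\psi_j\,\partial_j\psi_i)=\operatorname{tr}\{(J\mathsf H)^2\}=-\operatorname{tr}(J^\top\mathsf HJ\mathsf H).$$
Apply the identity $\mathbb E\,g^\top V(g)=\mathbb E\operatorname{div}V(g)$, first with $V=e^{\lambda f}(g^\top\psi)\psi$ and then with $V=e^{\lambda f}J\mathsf H\psi$. This yields
$$\begin{aligned}
0\le\mathbb E\,e^{\lambda f}(g^\top\psi)^2&=\mathbb E\,e^{\lambda f}\big\{\|\psi\|_2^2+g^\top J\mathsf H\psi\big\}\\
&=\mathbb E\,e^{\lambda f}\big\{\|\psi\|_2^2-\lambda\psi^\top\mathsf H\psi-\operatorname{tr}(J^\top\mathsf HJ\mathsf H)\big\}.
\end{aligned}$$

**Step 2. The antisymmetric form is small on average.** Since $\bar z^\top J\bar z=0$,
$$\langle\omega^2\rangle=2(J\bar z)^\top\Gamma(J\bar z)+\operatorname{tr}(J^\top\Gamma J\Gamma).$$
Both terms are non-negative. As $\beta\ge\lambda$,
$$\lambda\psi^\top\mathsf H\psi+\operatorname{tr}(J^\top\mathsf HJ\mathsf H)\ge\tfrac12\lambda\beta\varepsilon^4\langle\omega^2\rangle .$$
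Step 1 and $\|\psi\|_2\le\varepsilon$ now give, for every $h$,
$$\tfrac12\lambda\beta\;\mathbb E\,e^{\lambda f}\langle\omega^2\rangle\le\varepsilon^{-2}\,\mathbb E\,e^{\lambda f}.\tag{8}$$

**Step 3. Interpolation.** Take $h=\sqrt r\,H+\sqrt{1-r}\,G$ and let $\Psi(r)=\mathbb Ee^{\lambda f}$. Gaussian integration by parts and (7) give
$$\Psi'(r)=\mathbb E\,e^{\lambda f}\Big\{\frac{\lambda^2}2\big\langle\mathbb EH_sH_t-\mathbb EG_sG_t\big\rangle+\frac{\lambda\beta}4\big\langle d_H^2-d_G^2\big\rangle\Big\}.$$
The first average is at most $3$. The second is at most $2\langle\omega^2\rangle$. Applying (8) conditionally on $G$ and $H$, we obtain
$$\Psi'\le(3\lambda^2/2+\varepsilon^{-2})\Psi.$$
Integrating and letting $\beta\to\infty$ gives
$$\mathbb Ee^{\lambda\max_t(H_t+\varepsilon g^\top z_t)}\le e^{5\lambda^2/2}\;\mathbb Ee^{\lambda\max_t(G_t+\varepsilon g^\top z_t)}.$$
By Jensen's inequality, the left side is at least $\exp(\lambda\,\mathbb E\max_tH_t)$. By Gaussian concentration, the expectation on the right is at most $\exp\{\lambda\,\mathbb E\max_t(G_t+\varepsilon g^\top z_t)+2\lambda^2\}$. Taking logarithms proves the lemma. ∎

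### A.2 Proof of Lemma 2

Write $g=(g_1,g_2)$ and $R_t=(|g_1^\top u_t|+|g_2^\top v_t|)/\sqrt2$. Then $g^\top z_t\le R_t$, and all $R_t$ have the same mean, which is below $2$. With $a=u_s^\top u_t$ and $b=v_s^\top v_t$, the sub-Gaussian norm of an increment satisfies
$$\|R_s-R_t\|_{\psi_2}^2\le C\{(1-|a|)+(1-|b|)\}\le C\,d_G^2(s,t).\tag{9}$$

We use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). It states that if a centered process has increments with $\psi_2$-norm at most $Cd_G$, then its expected maximum is at most a numerical multiple of $\mathbb E\max_tG_t$.

Fix $h\in\mathbb R^T$, and take independent copies $R^i,G^i$, $i\le m$. Then
$$m\,\mathbb E\max_t(h_t+\varepsilon R_t)=\mathbb E\max_{(t_i)\in T^m}\sum_i(h_{t_i}+\varepsilon R^i_{t_i}).$$
Split $T^m$ into at most $(m+1)^{|T|}$ classes according to how often each index occurs. The maximum over a class is a $\sqrt m$-Lipschitz function of the Gaussian variables. The right side therefore exceeds the largest expected maximum over one class by at most $\sqrt{2m|T|\log(m+1)}$.

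Within a class, $\sum_ih_{t_i}$ is constant. By (9) and independence, Talagrand's theorem compares the centered process $\sum_i(R^i_{t_i}-\mathbb ER^i_{t_i})$ with $\sum_iG^i_{t_i}$ on that class. Hence the expected maximum over any class is at most
$$2m\varepsilon+m\,\mathbb E\max_t(h_t+C\varepsilon G^1_t).$$
Dividing by $m$ and letting $m\to\infty$, we get
$$\mathbb E\max_t(h_t+\varepsilon R_t)\le2\varepsilon+\mathbb E\max_t(h_t+C\varepsilon G^1_t).$$
Finally take $h=G$. The vector $G+C\varepsilon G^1$ has the law of $\sqrt{1+C^2\varepsilon^2}\,G$, which proves the lemma. ∎

### A.3 Proof of Lemma 3

Put
$$U=\max_{s,t}\big|\,\|(B_s-B_t)g\|_2-\|B_s-B_t\|_F\big|.$$
Each map $g\mapsto\|(B_s-B_t)g\|_2$ is $2\kappa$-Lipschitz, so Gaussian concentration gives $\mathbb EU^2\le C\kappa^2L$.

Let $\Psi(r)=\mathbb EF\big(\sqrt r\,Q+\sqrt{(1-r)(1+\eta)}\,H\big)$. We have $\mathbb E\,Q_t\phi(g)=\mathbb E\,(B_tg)^\top\nabla\phi(g)$ and $\mathbb EH_sH_t=2\operatorname{tr}(B_sB_t)$. Together with (7), these give
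$$\Psi'(r)=\frac\beta2\,\mathbb E\big\langle\|(B_s-B_t)g\|_2^2-(1+\eta)\|B_s-B_t\|_F^2\big\rangle\le\frac\beta2(1+\eta^{-1})\,\mathbb EU^2 .$$
Therefore
$$\mathbb E\max_tQ_t\le\sqrt{1+\eta}\;\mathbb E\max_tH_t+L/\beta+C\beta\kappa^2L/\eta .$$
Choose $\beta=\sqrt\eta/\kappa$. For the reverse inequality, put the factor $\sqrt{1+\eta}$ on $Q$ instead of $H$.

For the tail bound, we use the Maurey–Pisier inequality
$$\|\phi-\mathbb E\phi\|_{L_x}\le C\sqrt x\,\big\|\,\|\nabla\phi\|_2\big\|_{L_x}.$$
For $\phi=\max_tQ_t$ we have $\|\nabla\phi\|_2\le2\max_t\|B_tg\|_2$, whose $L_x$-norm is at most $2+C\kappa\sqrt{L+x}$. Markov's inequality completes the proof. ∎

### A.4 Combining the lemmas

**Step 1. Covariances.** Write $Z_{1t}=\Xi u_t$ and $Z_{2t}=\Xi v_t$, where $\Xi$ is a standard Gaussian matrix and $u_t,v_t$ are unit vectors. To remove absolute values, double the index set by adding $(-u_t,v_t,A_t)$ for every $t$.

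The form $S_t$ is quadratic in the entries of $\Xi$, with matrix the symmetric part of $A_t\otimes u_tv_t^\top$. Thus Lemma 3 applies and gives (3). It applies to the decoupled forms as well.

For a pair $s,t$, set
$$a=u_s^\top u_t,\quad b=v_s^\top v_t,\quad c=u_s^\top v_t,\quad d=v_s^\top u_t,$$
$$w_1=\operatorname{tr}(A_sA_t^\top),\qquad w_2=\operatorname{tr}(A_sA_t).$$
The Gaussian counterparts $H$ and $G$ of the original and decoupled forms satisfy
$$\mathbb EH_sH_t=w_1ab+w_2cd,\qquad \mathbb EG_sG_t=w_1ab.\tag{10}$$
By Lemma 3, it suffices to compare $\mathbb E\max_tH_t$ with $\mathbb E\max_tG_t$. For (2), both are at most $\sqrt{2L}$, so factors $1+\eta$ cost only $C\eta\sqrt L$.

**Step 2. Increments.** Put $\bar c=(c+d)/2$, $\omega=(c-d)/2$ and $\bar\rho=(\rho_s+\rho_t)/2$. We claim that
$$\bar\rho^2-\bar c^2\le\rho\{1-(ab)_+\}.\tag{11}$$
This is clear if $ab\le0$. Otherwise we may assume $a,b>0$, because replacing $(u_t,v_t)$ by $(-u_t,-v_t)$ changes neither side. Then
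$$|\bar\rho-\bar c|=\tfrac12\big|(u_s-u_t)^\top(v_s-v_t)\big|\le\sqrt{(1-a)(1-b)}\le1-\sqrt{ab}=:y .$$
Considering $y\le|\bar\rho|$ and $y>|\bar\rho|$ separately gives
$$\bar\rho^2-\bar c^2\le\bar\rho^2-(|\bar\rho|-y)_+^2\le|\bar\rho|\,y(2-y)=|\bar\rho|(1-ab),$$
which proves (11).

Let $\nu_t=\operatorname{tr}(A_t^2)\in[0,1]$, $r_t=\rho_t\sqrt{\nu_t}$ and $w=\max(w_1,w_2)\in[0,1]$. We have $2r_sr_t\le\bar\rho^2(\nu_s+\nu_t)$ and $cd=\bar c^2-\omega^2$. Also
$$\nu_s+\nu_t-2w_2=\operatorname{tr}\{(A_s-A_t)^2\}\le2-2w,$$
since this quantity is bounded both by $\|A_s-A_t\|_F^2=2-2w_1$ and by $2-2w_2$. Hence
$$\begin{aligned}
d_H^2-d_G^2&=r_s^2+r_t^2-2w_2cd\\
&\le(r_s-r_t)^2+\bar\rho^2(\nu_s+\nu_t-2w_2)+2w_2(\bar\rho^2-\bar c^2)+2\omega^2\\
&\le(r_s-r_t)^2+2\rho\{1-w(ab)_+\}+2\omega^2\\
&\le(r_s-r_t)^2+\rho\,d_G^2+2\omega^2 .
\end{aligned}$$

**Step 3. The upper bound.** Take $z_t=(u_t,v_t)/\sqrt2$ and $J(u,v)=(v,-u)$, so that $z_s^\top Jz_t=\omega$. Let $\xi$ be an independent standard normal variable. By Step 2, Lemma 1 applies to $H$ and $\sqrt{1+\rho}\,G_t+r_t\xi$. Dropping $r_t\xi$ costs at most $1$. Lemma 2 then gives
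$$\mathbb E\max_tH_t\le(1+C\varepsilon^2)\sqrt{1+\rho}\;\mathbb E\max_tG_t+8/\varepsilon .$$
Taking $\varepsilon$ to be a small multiple of $\sqrt\eta$ proves (1).

**Step 4. The lower bound.** Let $\rho=0$. By (10),
$$d_H^2-\tfrac23d_G^2\ge\tfrac23(1-\chi),\qquad \chi=|ab|+3\bar c^2\le4 .$$
The vectors $y_t(\phi)=u_t\cos\phi+v_t\sin\phi$ have unit length. The product $y_s(\phi)^\top y_t(\phi)$ is the quadratic form of
$$\Omega=\begin{pmatrix}a&\bar c\\ \bar c&b\end{pmatrix}$$
at $(\cos\phi,\sin\phi)$. Thus $-I\preceq\Omega\preceq I$.

If $\Omega\succeq0$, then $\bar c^2\le\min\{ab,(1-\sqrt{ab})^2\}$, which implies $\chi\le1$. Fix $\varepsilon\in(0,1]$. By compactness, there are angles $\phi_1,\dots,\phi_m$ and $\varepsilon'\in(0,\varepsilon/m]$, depending only on $\varepsilon$, such that
$$\chi\ge1+\varepsilon\quad\Longrightarrow\quad y_s(\phi_j)^\top y_t(\phi_j)\le-\varepsilon'\ \text{ for some }j.$$

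We now use Theorem 1 of Panchenko (2007). For each $\varepsilon'>0$, it provides a finite $v$, independent of the dimension, and a random function $P$ on the unit sphere with two properties:

- Given an auxiliary random parameter, $P$ is a centered Gaussian process with variance at most $v$.
- For every probability measure $\mu$ on the sphere, the probability measure $\mu_P\propto e^P\mu$ satisfies $\mathbb E\,\mu_P^{\otimes2}\{y^\top y'\le-\varepsilon'\}\le\varepsilon'$.

Take independent copies $P_1,\dots,P_m$, put $\bar P_t=\sum_jP_j(y_t(\phi_j))$, and define
$$\Psi(r)=\mathbb EF\big(\sqrt r\,H+\sqrt{2(1-r)/3}\;G+\bar P/\beta\big).$$
Apply the cited theorem to each $P_j$, conditionally on everything else. This gives $\mathbb E\langle 1\{\chi\ge1+\varepsilon\}\rangle\le\varepsilon$. By (7),
$$\Psi'(r)=\frac\beta4\,\mathbb E\big\langle d_H^2-\tfrac23d_G^2\big\rangle\ge-\beta\varepsilon .$$
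Jensen's inequality gives
$$\Psi(0)\ge\sqrt{2/3}\;\mathbb E\max_tG_t,\qquad \Psi(1)\le\mathbb E\max_tH_t+(L+mv/2)/\beta .$$
With $\beta=\sqrt{L/\varepsilon}$, the total error is at most $2\sqrt{\varepsilon L}+mv$. Taking $\varepsilon$ to be a small multiple of $\eta^2$ proves (2). ∎

## B Proofs of Theorems 2 and 4

We treat complete data as the case in which all indicators equal one. Condition on the indicators and the permutations, and assume $N\ge1$. Let $\pi_0$ be the identity and $\eta'=\eta/7$. Below, $\Delta'$ denotes $\Delta(N)$ with a smaller numerical constant.

Fix a non-empty $T'\subset T$. Let $M_j$ be the largest absolute standardized statistic over $T'$ under $\pi_j$. Let $\mu_j$ be its conditional expectation when the two blocks are independent.

**Step 1. Permuted data are nearly decoupled.** Under $\pi_j$, the matrix of a statistic is a matrix of the form (6) multiplied by the permutation matrix $\Pi_j$. Let $f_j$ be the number of fixed points of $\pi_j^2$. For indicator vectors $o,o'$,
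$$0\le\operatorname{tr}\{D(o)\Pi_jD(o')\Pi_j\}\le f_j .$$
Each rank-one correction in (6) changes this trace by at most one. The same reasoning applies to $\operatorname{tr}\{D(o)\Pi_j\}$. Hence
$$|\operatorname{tr}(A_sA_t)|\le\frac{f_j+2}N,\qquad |\operatorname{tr}A_t|\le\frac{f_j+1}{\sqrt N}.\tag{12}$$

The joint factorial moments of the numbers of 1-cycles and 2-cycles of a uniform permutation are at most those of independent Poisson variables with means $1$ and $1/2$. Thus $\mathbb Ee^{f_j}\le C$. With probability at least $1-\delta/4$, we have $f_j\le Cx$ for all $j\ge1$.

On this event, (12) bounds the means by $Cx/\sqrt N$ and the difference between the covariances in (10) by $Cx/N$. Chatterjee (2005) shows that if the squared increments of two centered Gaussian vectors of length $m$ differ by at most $\epsilon$, then their expected maxima differ by at most $\sqrt{\epsilon\log m}$. Combine this with both parts of Lemma 3. With probability at least $1-\delta/2$, for all $j\ge1$,
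$$\mu_j\le(1+\eta')^2M_j+\Delta',\qquad M_j\le(1+\eta')^2\mu_j+\Delta'.\tag{13}$$
For complete data and $T'=T$, every $\mu_j$ equals $\tau$. This proves the comparison between $\hat\tau$ and $\tau$.

**Step 2. The original data.** Take $T'=\{(k,\ell)\in T:|\sigma_{k\ell}|\le\rho\}$. By (1) and (3), with probability at least $1-\delta/4$ the maximum in (5) is at most
$$(1+\eta')\sqrt{1+\rho}\;\mu_0+\Delta'.$$

**Step 3. Exchangeability.** Let $\bar\mu$ be the $\lceil(1-\alpha)(K+1)\rceil$-th smallest of $\mu_1,\dots,\mu_K$. By (13),
$$\bar\mu\le(1+\eta')^2\hat\tau+\Delta'.$$
For complete data, $\mu_0=\bar\mu$.

With missing data, $\mu_j$ is a fixed function of $\gamma^X$ and the permuted $\gamma^Y$, which we set to zero when some pair has fewer than two complete rows. Under Assumption 4, $\mu_0,\dots,\mu_K$ are therefore exchangeable, and ${\rm P}(\mu_0>\bar\mu)\le\alpha$. Since $(1+\eta')^3\le1+\eta$, Step 2 gives (5) in both settings.

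**Step 4. Sample correlations.** Consider a null pair with $m+1$ complete rows, under any $\pi_j$. Let $y$ be a large numerical multiple of $L+x$. With probability at least $1-Ce^{-y}$:

- its standardized covariance is at most $C(\sqrt y+y/\sqrt m)$ in absolute value;
- both sample variances lie within $C(\sqrt{y/m}+y/m)$ of one.

If $y/m$ is below a small numerical constant, the standardized correlation and covariance differ by at most $Cy/\sqrt m$. Otherwise both are at most $Cy/\sqrt m$ in absolute value. A union bound over null pairs and permutations uses the remaining probability $\delta/4$, and the difference is absorbed into $\Delta(N)$. ∎

## C Proof of Theorem 3

Let $N=n-1$, $\theta=\{2L_n/(3n)\}^{1/2}$ and $r=2\theta$. Then $\theta\to0$ and $\sqrt N\theta^3\to\infty$. In each row, take
$$X_k=(\xi+\xi_k)/\sqrt2,\qquad Y_k=(\zeta+\zeta_k)/\sqrt2 .$$
The pairs $(\xi,\zeta),(\xi_1,\zeta_1),\dots$ are independent and bivariate normal with standard marginals. The first has correlation $-r$ and the others have correlation $r$. Thus $\sigma_{kk}=0$ for all $k$. The value of $p$ is chosen in Step 2.

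**Step 1. Cumulants.** A permutation acts on the centered subspace of $\mathbb R^n$ as an $N\times N$ orthogonal matrix $O$. Put
$$B=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad R=\begin{pmatrix}I&rI\\rI&I\end{pmatrix}.$$
The $k$-th standardized statistic is $V_k/(2\sqrt N)$, where
$$V_k=\tfrac12(z+z_k)^\top B(z+z_k).$$
Here $z$ and the $z_k$ are independent centered Gaussian vectors with covariances $2I-R$ and $R$. Given $z$ and $O$, the $V_k$ are independent with common cumulant generating function
$$\Lambda_O(s)=\frac12\sum_{j\ge1}s^j\Big[\frac{\operatorname{tr}\{(BR)^j\}}j+z^\top(BR)^{j-1}Bz\Big],\qquad |s|\le\tfrac14 .$$

Let $\bar\Lambda_O$ be its expectation over $z$. Expanding and using $B^2=I$, we find for $|s|\le\theta$ that
$$\bar\Lambda_O(s)=\tfrac12\{3N-r^2\operatorname{tr}(O^2)\}s^2+2r\operatorname{tr}(O)\,s^3+\tfrac54Ns^4+\mathcal O(N\theta^5).$$
The variance formula for Gaussian quadratic forms gives, at $s=\pm\theta$,
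$$\Lambda_O-\bar\Lambda_O=\mathcal O_P(\theta\sqrt N),\qquad \Lambda_O'-\bar\Lambda_O'=\mathcal O_P(\sqrt N),\qquad \Lambda_O''=\mathcal O_P(N).$$
For the identity, both traces equal $N$. For a uniform permutation, both are $\mathcal O_P(1)$. Since $r=2\theta$ and $\theta\sqrt N=o(N\theta^4)$, a uniform permutation satisfies
$$\Lambda_O(\pm\theta)=\bar\Lambda_I(\theta)-\{2+o_P(1)\}N\theta^4.\tag{14}$$

**Step 2. The observed maximum.** Choose
$$p=\big\lceil\exp\{\theta\bar\Lambda_I'(\theta)-\bar\Lambda_I(\theta)+N\theta^4\}\big\rceil,$$
so that $\log p\sim\frac32N\theta^2\sim L_n$.

Take $O=I$ and tilt the conditional law of $V_k$ by $e^{\theta V_k}$. Chebyshev's inequality under the tilted law gives, with all functions evaluated at $\theta$,
$${\rm P}\big[V_k\ge\Lambda_I'-2\sqrt{\Lambda_I''}\;\big|\;z\big]\ge\tfrac34\exp\big\{\Lambda_I-\theta\Lambda_I'-2\theta\sqrt{\Lambda_I''}\big\}.$$
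Multiplied by $p$, the right side is at least $\exp\{N\theta^4-\mathcal O_P(\theta\sqrt N)\}$, which diverges in probability. Conditional independence then yields
$$\max_kV_k\ge\bar\Lambda_I'(\theta)-\mathcal O_P(\sqrt N).$$

**Step 3. The permuted maxima.** For each of the $K$ permutations, Chernoff's bound and (14) give
$$\max_k|V_k|\le\frac{\log p+\max_\pm\Lambda_O(\pm\theta)+\mathcal O_P(1)}\theta=\bar\Lambda_I'(\theta)-\{1+o_P(1)\}N\theta^3 .$$
The observed standardized maximum therefore exceeds $\hat\tau$ by at least $\{1/2+o_P(1)\}\sqrt N\theta^3$. Since $\frac12(2/3)^{3/2}>\frac14$, the theorem follows. ∎
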